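# The memory cost of normalized online learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that a scale invariant online learner cannot get by on its weights, even when they are exact real numbers. With $d$ features, $T$ rounds and $b$ further bits of state, the best deterministic regret is of order $\min\{T,\;T2^{-b/(2d)}+\sqrt{T\ln 2d}\}$. Randomization improves the exponent to $b/d$. Storing only the weights therefore forces linear regret, and optimal regret costs order $\log T$ extra bits for every feature.

## 1 Introduction

Gradient descent remembers one number per feature, its weight. The normalized updates NG and NAG of Ross, Mineiro and Langford [2013] also remember the largest magnitude of each feature, which frees them from the units of the data. Their regret bound depends on the ratio $\Delta_i$ between the largest and the first nonzero magnitude of feature $i$. Later algorithms remove this dependence [Orabona et al., 2015] and adapt to the size of the comparator [Kotłowski, 2017, Kempka et al., 2019, Mhammedi and Koolen, 2020]. All of them keep at least two numbers per feature.

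Whatever a learner stores besides its weights is called *optimizer state*. In large models it can take more memory than the model itself, and much effort goes into shrinking it [Shazeer and Stern, 2018, Dettmers et al., 2022]. Normalized updates were meant to save the time and space of preprocessing. We ask whether the vector of scales can be saved as well.

### 1.1 Weights as Scales

There is reason to think that it can. A weight has the inverse units of its feature, so it can serve as its own scale. Writing $\ell'$ for the derivative of the loss, the update

$$w_i\leftarrow \frac{w_i}{1+\eta\,\ell'\,w_ix_i}$$

is scale invariant and has no optimizer state. It is mirror descent with a logarithmic barrier [Abernethy et al., 2008]. With a projection step, it has regret $\tilde O(\sqrt{dT})$ against nonnegative weight vectors whenever the $\Delta_i$ are moderate.

A lower bound also faces an obstacle: a real number can hide any amount of information in its digits, so counting states proves nothing. Memory lower bounds for online learning do count states, following Hellman and Cover [1970]. The closest is due to Lu and Lu [2011], who show that $m^{n-1}$ states force regret $\Omega(T/m)$ with $n$ experts, and give nearly matching algorithms. Our randomized rate has the same shape. Recent work treats memory sublinear in the number of experts [Srinivas et al., 2022, Peng and Zhang, 2023, Peng and Rubinstein, 2023]. None of these bounds covers a learner holding even one exact real.

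The lower bounds known to us for invariant learning concern other resources. They treat invariance to all linear maps [Luo et al., 2016, Kotłowski, 2017, Chen et al., 2026] or unbounded comparators [Mhammedi and Koolen, 2020], and they allow unlimited memory.

### 1.2 Contributions

We determine, up to universal constants, the minimax regret of scale invariant learners with $d$ real weights and $b$ further bits. The update and prediction rules are arbitrary and may change with time.

The main step is a reduction which removes the weights. An invariant learner does no better than a finite automaton which remembers only its $b$ bits and the signs of its weights. We then prove tight bounds for such automata, with different exponents for deterministic and randomized ones.

We also identify when the weights alone suffice. The update above needs both known signs and moderate $\Delta_i$, and table 1 shows that no learner can dispense with either.

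| | All $\Delta_i=1$ | $\Delta_i$ unrestricted |
|---|---|---|
| Nonnegative comparators | $O(\sqrt{dT\ln 2dT})$ | $\Theta(T)$ |
| Signed comparators | $\Theta(T)$ | $\Theta(T)$ |

Table 1: Minimax regret of scale invariant learners with no optimizer state.

## 2 Notation

Features are indexed by $i,j\le d$ and rounds by $t\le T$. The loss $\ell(\hat y,y)$ is convex and 1-Lipschitz in the prediction $\hat y$, and $\ell'$ is a fixed choice of subderivative. Unless stated otherwise, lower bounds use the hinge loss $\max(0,1-y\hat y)$ with $y=\pm1$.

The running scale is $s_{ti}=\max_{\tau\le t}|x_{\tau i}|$. The ratio $\Delta_i$ is $s_{Ti}$ divided by the first nonzero $|x_{ti}|$, or 1 if there is none. The coordinate vectors are $\mathbf e_i$. Entropy and mutual information are in nats, and $0/0=\operatorname{sign}(0)=0$.

## 3 The algorithms

Two algorithms mark out what is achievable.

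**Algorithm 1** Rounded(integers $k\ge12$, $n\ge 1$)

1. Start with $\theta=0$, $s=0$.
2. On each example $(x,y)$:
   - (a) $s_i\leftarrow\max(s_i,|x_i|)$ and $v_i=\sinh(\theta_i/k)/d$, for each $i$.
   - (b) Predict $\hat y=\sum_i v_ix_i/s_i$.
   - (c) Round each $g_i=\ell'(\hat y,y)\,x_i/s_i$ to a neighboring multiple $\tilde g_i$ of $1/n$.
   - (d) $\theta\leftarrow\theta-\tilde g-2\cdot\mathbf 1[\|v\|_1>1]\operatorname{sign}(\theta)$.

The deterministic version takes $n=k$ and rounds to the nearest multiple. The randomized version takes $n=1$ and rounds without bias.

Algorithm 1 spends its real numbers on the scales and keeps everything else in the lattice vector $\theta$. Step 2.(d) confines $\theta$ to a small set. The ingredients are known: the hyperbolic form of exponentiated gradient [Kivinen and Warmuth, 1997, Ghai et al., 2020], tracking of a moving comparator [Herbster and Warmuth, 2001], and randomized rounding [Golovin et al., 2013].

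**Algorithm 2** WeightsOnly($0<\eta\le1/4$)

1. Start with $w=0$.
2. On each example $(x,y)$:
   - (a) $w_i\leftarrow1/|x_i|$, for each $i$ with $w_i=0$ and $x_i\ne0$.
   - (b) $w_i\leftarrow w_i/(1+\nu w_i|x_i|)$ for each $i$, using the least $\nu\ge0$ that makes $\sum_iw_i|x_i|\le2$.
   - (c) Predict $\hat y=w^\top x$.
   - (d) $w_i\leftarrow w_i/(1+\eta\,\ell'(\hat y,y)\,w_ix_i)$, for each $i$.

Algorithm 2 is the update of section 1.1, with a projection that uses only the current example.

## 4 The Bounded State Setting

A *learner with $b$ bits* has state $(w,q)$, where $w\in\mathbb R^d$ and $q$ takes at most $2^b$ values. It starts at $w=0$ and a fixed $q$. Each round goes as follows.

1. The adversary, who sees the history and the current state, chooses $(x_t,y_t)$.
2. The learner computes $\hat y_t$ from $(t,w,q,x_t)$.
3. The learner receives $y_t$ and moves to a new state $(w',q')$.

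The rules are arbitrary measurable functions and may depend on $d$ and $T$. In particular, $\hat y_t$ need not equal $w^\top x_t$. A randomized learner draws $(\hat y,w',q')$ afresh from finitely many outcomes, where the law of $\hat y$ does not depend on $y_t$. Against a deterministic learner, the adversary is just a fixed sequence.

The learner is *scale invariant* if the following holds for every positive diagonal matrix $D$. Replacing $(w,x)$ by $(D^{-1}w,Dx)$ turns the law of $(\hat y,w',q')$ into that of $(\hat y,D^{-1}w',q')$.

We call $w_i$ a weight, but it can be any quantity carrying a nonzero power $a$ of the units of feature $i$, such as a scale or a sum of gradients. The map $r\mapsto\operatorname{sign}(r)|r|^{-1/a}$, with $0\mapsto0$, converts it. The remaining state has to be measured in bits, because a second exact real with the same units would provide a unit-free ratio of unlimited capacity.

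### 4.1 Competing against the Scaling Adversary

We use the comparators of Ross et al. [2013] for the maximum norm, with output bound 1:

$$R_T=\sum_{t}\ell(\hat y_t,y_t)-\inf_{u\in\mathcal W}\sum_t\ell(u^\top x_t,y_t),\qquad \mathcal W=\Big\{u:\sum_i|u_i|s_{Ti}\le1\Big\}.$$

The *worst case regret* $\mathcal R$ is the supremum of $\mathbb E R_T$ over adversaries. Our lower bounds use finite game trees, so their adversaries can also commit to bounds on the features before the first round.

## 5 Analysis

We first remove the weights, then bound what the remaining state can do, and finally match the bound. The appendix contains every proof.

### 5.1 Removing the Weights

Fix a scale invariant learner with bounded predictions. For each $i$ we define two games, $i+$ and $i-$. In game $i\pm$ the comparator is $\pm\mathbf e_i$ and the adversary must keep $|x_{ti}|\le1$. The other features are unrestricted. The value of the game from state $(w,q)$ at round $t$ is

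$$\Phi^{i\pm}_t(w,q)=\sup_{\text{adversaries}}\mathbb E\sum_{\tau=t}^Ty_\tau(\pm x_{\tau i}-\hat y_\tau).$$

Call $m=(q,\operatorname{sign}(w))$ the *mode* of a state. There are at most $2^b3^d$ modes. In each game separately, we grant the learner the best weights compatible with its mode:

$$\phi_t^{i\pm}(m)=\inf\{\Phi_t^{i\pm}(w,q):(w,q)\text{ has mode }m\}.$$

This seems far too generous, since the weights may now encode which game is being played. However, an invariant learner can read the magnitude of $w_j$ only through the product $w_jx_j$. The adversary can make these products agree across all $2d$ games.

**Lemma 1.** *Let $\gamma>0$. There are numbers $\lambda_i=\lambda_i(t,m)\in[0,1]$, bounded numbers $h=h(t,m,\xi)$, and a law for the next mode $m'$ given $(t,m,\xi,y)$, such that for all $\xi\in[-1,1]^d$, $y=\pm1$ and $i$,*

$$\begin{aligned}
\phi_t^{i+}(m)+\gamma&\ge y\big((1-\lambda_i)\xi_i-h\big)+\mathbb E\,\phi^{i+}_{t+1}(m'),\\
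\phi_t^{i-}(m)+\gamma&\ge y\big(-\lambda_i\xi_i-h\big)+\mathbb E\,\phi^{i-}_{t+1}(m').
\end{aligned}\tag{1}$$

*If the learner is deterministic, so is the transition to $m'$.*

The weights survive in (1) only through $\lambda_i$. Whatever its value, the payoffs of games $i+$ and $i-$ differ by exactly $y\xi_i$.

### 5.2 Finitely Many Modes

**Lemma 2.** *Suppose that (1) holds on a set of at most $M$ modes, with $\phi^{i\pm}_{T+1}=0$. For any round $t_0$ and any random mode $m_{t_0}$,*

$$\max_{i,\pm}\mathbb E\,\phi^{i\pm}_{t_0}(m_{t_0})\ge(T-t_0+1)\Big(\frac{M^{-1/d}}{16e}-\gamma\Big).$$

*If the transitions are deterministic, $M^{-1/d}$ can be replaced by $M^{-1/(2d)}$.*

The proof mixes games $i+$ and $i-$ in a random proportion $p_i$. A mode can locate a typical $p_i$ only to within about $M^{-1/d}$. An adversary who keeps pointing from the conditional median toward $p_i$ gains that much in every round, while its labels look like fair coins.

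A deterministic automaton must also record the fine digits of its inputs, since otherwise each game can perturb them in its own favor. It has to divide its memory between the two tasks, which halves the exponent.

### 5.3 Arbitrary Scales

Together the lemmas give the lower bound.

**Theorem 1.** *Every scale invariant learner with $b$ bits has $\mathcal R\ge\kappa T$, where*

$$\kappa=\frac{2^{-b/d}}{131}\ \text{ in general},\qquad \kappa=\frac{2^{-b/(2d)}}{131}\ \text{ for deterministic learners}.$$

*This remains true if $\mathcal W$ is restricted to nonnegative vectors. For the squared loss with labels $\pm1$, we have $\mathcal R\ge\kappa^2T$.*

Thus a constant number of bits per feature still leaves linear regret. So does a fixed number of global accumulators with $O(\log T)$ bits each, once $d\ge\log T$.

**Theorem 2.** *Algorithm 1 is a scale invariant learner with $d\log_2(12nk)$ bits. Both versions satisfy*

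$$\mathcal R\le\frac{20T}{k}+3k\ln 6d.$$

Tuning $k$ shows that the two theorems meet.

**Corollary 1.** *For all $d,T\ge1$ and $b\ge0$, the least $\mathcal R$ attainable for the hinge loss by a scale invariant learner with $b$ bits is, within universal constant factors,*

$$\min\big\{T,\;T2^{-b/(2d)}+\sqrt{T\ln 2d}\big\}\quad\text{for deterministic learners},$$

$$\min\big\{T,\;T2^{-b/d}+\sqrt{T\ln 2d}\big\}\quad\text{for randomized learners}.$$

For $T\ge\ln 2d$, reaching the optimal rate $\sqrt{T\ln 2d}$ deterministically takes $\log_2(T/\ln 2d)\pm O(1)$ bits per feature on top of the weight. Randomization saves half of them.

### 5.4 Scales Revealed at the Start

The adversary of theorem 1 may let irrelevant features grow, so some $\Delta_i$ can be large. Even without growth, the weights do not suffice.

**Theorem 3.** *Restrict the adversary to sequences with $x_1=\mathbf e_1$ and $x_t\in[-1,1]\,\mathbf e_1$, so that every $\Delta_i=1$. Every scale invariant learner with $b$ bits still has $\mathcal R\ge(T-1)2^{-b}/131$. If it is deterministic, then $\mathcal R\ge(T-1)2^{-b/2}/131$.*

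Hence no invariant learner without optimizer state has a sublinear bound of the kind proved by Ross et al. [2013], however badly the bound is allowed to depend on the $\Delta_i$. The cause is the unknown sign of the comparator, as the next result shows.

**Theorem 4.** *Algorithm 2 is scale invariant with $b=0$. Against every nonnegative $u\in\mathcal W$, its regret is at most*

$$1+4\eta T+\frac1\eta\sum_i\ln(2dT\Delta_i).$$

Tuning $\eta$, or predicting zero when $T$ is small, gives the remaining entry of table 1.

## 6 Summary

A scale invariant learner cannot use one real number as both the weight and the scale of a feature. We found the regret attainable with every amount of additional state. To be competitive against the scaling adversary, a learner needs order $\log T$ further bits per feature, which is about one more number.

The results have three limits. First, they use invariance under all positive rescalings. If only powers of two are required, the mantissa of a weight is unit-free and can hold state. Second, the adversary sees the state of a randomized learner, and we make no claim about learners with secret state. Third, when every $\Delta_i=1$, our bound has exponent $b$ rather than $b/d$. Whether features can share their optimizer state in that case remains open.

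## References

- J. Abernethy, E. Hazan, A. Rakhlin. Competing in the dark: an efficient algorithm for bandit linear optimization. COLT, 2008.
- F. Chen, J. Qian, A. Rakhlin, N. Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
- T. Dettmers, M. Lewis, S. Shleifer, L. Zettlemoyer. 8-bit optimizers via block-wise quantization. ICLR, 2022.
- U. Ghai, E. Hazan, Y. Singer. Exponentiated gradient meets gradient descent. ALT, 2020.
- D. Golovin, D. Sculley, H. B. McMahan, M. Young. Large-scale learning with less RAM via randomization. ICML, 2013.
- M. Hellman, T. Cover. Learning with finite memory. Annals of Mathematical Statistics, 1970.
- M. Herbster, M. Warmuth. Tracking the best linear predictor. JMLR, 2001.
- M. Kempka, W. Kotłowski, M. Warmuth. Adaptive scale-invariant online algorithms for learning linear models. ICML, 2019.
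- J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Information and Computation, 1997.
- W. Kotłowski. Scale-invariant unconstrained online learning. ALT, 2017.
- C.-J. Lu, W.-F. Lu. Making online decisions with bounded memory. ALT, 2011.
- H. Luo, A. Agarwal, N. Cesa-Bianchi, J. Langford. Efficient second order online learning by sketching. NIPS, 2016.
- Z. Mhammedi, W. Koolen. Lipschitz and comparator-norm adaptivity in online learning. COLT, 2020.
- F. Orabona, K. Crammer, N. Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. Machine Learning, 2015.
- B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. FOCS, 2023.
- B. Peng, F. Zhang. Online prediction in sub-linear space. SODA, 2023.
- S. Ross, P. Mineiro, J. Langford. Normalized online learning. UAI, 2013. arXiv:1408.2065.
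- N. Shazeer, M. Stern. Adafactor: adaptive learning rates with sublinear memory cost. ICML, 2018.
- V. Srinivas, D. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. STOC, 2022.

## Appendix

### A.1 Proof of Lemma 1

Fix $t$ and $m$, and let $a$ range over the $2d$ games. All values are finite because predictions are bounded. For each $a$, choose a state $(w^a,q)$ of mode $m$ with
$$\Phi^a_t(w^a,q)\le\phi^a_t(m)+\gamma.$$

The vectors $w^a$ have the same signs and the same zeros. Put $\rho^a_j=|w^a_j|$ if this is nonzero, and $\rho_j^a=1$ otherwise. Define

$$c_j=\Big(\frac1{\rho_j^{j+}}+\frac1{\rho_j^{j-}}\Big)^{-1},\qquad\lambda_j=\frac{c_j}{\rho_j^{j-}},\qquad x_j^a=\frac{c_j\xi_j}{\rho_j^a}.$$

Then $x_i^{i+}=(1-\lambda_i)\xi_i$ and $x_i^{i-}=\lambda_i\xi_i$. So $x^a$ is a legal move in game $a$.

For two games $a$ and $a'$, the matrix $D=\operatorname{diag}(\rho^a_j/\rho^{a'}_j)$ satisfies
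$$(w^{a'},x^{a'})=(D^{-1}w^a,Dx^a).$$
Multiplication by $D^{-1}$ preserves signs. By invariance, the joint law of the prediction and the next mode on input $(x^a,y)$ is therefore the same in every game. This defines the transition law. Let $h$ be the mean prediction, which does not depend on $y$.

In game $a=i\pm$, the adversary may play $(x^a,y)$ and then continue nearly optimally from each of the finitely many outcomes. Hence

$$\phi_t^a(m)+\gamma\ge\Phi^a_t(w^a,q)\ge y(\pm x^a_i-h)+\mathbb E\,\Phi^a_{t+1}(w',q').$$

Since $\Phi^a_{t+1}(w',q')\ge\phi^a_{t+1}(m')$, this gives (1). ∎

### A.2 Proof of Lemma 2

We use Shannon's lower bound on distortion. Let $Z$ be uniform on a cube of side $L$ in $\mathbb R^d$ and independent of $S$. Let $K$ take finitely many values, and let $\hat Z$ be a function of $(K,S)$. Then

$$\frac1d\,\mathbb E\|Z-\hat Z\|_1\ge\frac L{2e}\exp\Big(-\frac{I(Z;K\mid S)}d\Big).\tag{2}$$

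To see this, call the left side $\delta$. The differential entropy of $Z$ given $(K,S)$ equals $d\ln L-I(Z;K\mid S)$. It is at most the entropy of $Z-\hat Z$. That is at most $d\ln(2e\delta)$, the entropy of the product Laplace law with the same mean $\ell_1$ norm.

**The process.** Draw $p$ uniformly from $[1/4,3/4]^d$, independently of $m_{t_0}$. Suppose the joint law of $(p,m_t)$ has been defined.

For $i=1,\dots,d$ in turn, let $\mu_i$ be a median of $p_i$ given $(m_t,\zeta_1,\dots,\zeta_{i-1})$, and put $\zeta_i=\operatorname{sign}(p_i-\mu_i)$. We condition on variables with finitely many values, so the conditional laws of $p_i$ have no atoms. Each $\zeta_i$ is thus conditionally a fair sign. It follows that $\zeta$ is uniform on $\{\pm1\}^d$ and independent of $m_t$.

Draw a fresh fair sign $y$ and a fresh uniform $r\in[0,1]^d$. Set $\xi_i=y\zeta_ir_i$, and draw $m_{t+1}$ from the transition law at $(t,m_t,\xi,y)$.

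The sign $y$ is independent of $(m_t,\xi)$, so $\mathbb E[yh]=0$. Since $\lambda_i$ depends only on $(t,m_t)$, we have $\mathbb E[y\xi_i\lambda_i]=0$. Finally $\mathbb E[\zeta_i\mu_i]=0$, so

$$\mathbb E[y\xi_ip_i]=\tfrac12\mathbb E[\zeta_i(p_i-\mu_i)]=\tfrac12\mathbb E|p_i-\mu_i|.$$

**Summing the inequalities.** Let $\sigma_t^{i\pm}\ge0$ be the left side minus the right side of (1), evaluated along the process. Define

$$V_t=\frac1d\sum_i\mathbb E\big[p_i\phi_t^{i+}(m_t)+(1-p_i)\phi_t^{i-}(m_t)\big],$$

$$A_t=\frac1d\,\mathbb E\|p-\mu\|_1,\qquad B_t=\frac1d\sum_i\mathbb E\big[\sigma_t^{i+}+\sigma_t^{i-}\big],$$

where $\mu$ is the vector of medians in round $t$.

Weight the two lines of (1) by $p_i$ and $1-p_i$. The payoffs combine to $y\xi_i(p_i-\lambda_i)-yh$, and both weights are at least $1/4$. Taking expectations and averaging over $i$ gives

$$V_t+\gamma\ge V_{t+1}+\tfrac12A_t+\tfrac14B_t.\tag{3}$$

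Moreover $V_{T+1}=0$. By the independence of $p$ and $m_{t_0}$, the value $V_{t_0}$ is at most the maximum in the lemma.

**General transitions.** The vector $\mu$ is a function of $(m_t,\zeta)$, and $I(p;m_t,\zeta)\le I(p;m_t)+d\ln2$. By (2) with $L=1/2$,

$$A_t\ge\frac1{8e}\exp\Big(-\frac{I(p;m_t)}d\Big)\ge\frac{M^{-1/d}}{8e}.\tag{4}$$

Summing (3) proves the first claim.

**Deterministic transitions.** Now (1) contains no expectations. Subtracting its two lines gives

$$\sigma_t^{i+}-\sigma_t^{i-}=C_i-\zeta_ir_i,\qquad C_i=(\phi_t^{i+}-\phi_t^{i-})(m_t)-(\phi_{t+1}^{i+}-\phi_{t+1}^{i-})(m_{t+1}).$$

Both slacks are nonnegative, so their sum is at least $|r_i-\zeta_iC_i|$.

Apply (2) with $Z=r$, $K=m_{t+1}$ and $S=(p,m_t)$. This is allowed because $S$ determines $\zeta$ and is independent of $r$. Since $I(r;m_{t+1}\mid S)\le H(m_{t+1}\mid p)$, we obtain

$$B_t\ge\frac1{2e}\exp\Big(-\frac{H(m_{t+1}\mid p)}d\Big).\tag{5}$$

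The two information terms share one budget:
$$I(p;m_{t+1})+H(m_{t+1}\mid p)=H(m_{t+1})\le\ln M.$$

For $t<T$, inequalities (4) and (5) therefore give $A_{t+1}B_t\ge M^{-1/d}/(16e^2)$. Consequently

$$\tfrac12A_{t+1}+\tfrac14B_t\ge\sqrt{A_{t+1}B_t/2}\ge\frac{M^{-1/(2d)}}{16e}.$$

The first term is unpaired, but $I(p;m_{t_0})=0$ gives $\frac12A_{t_0}\ge1/(16e)$. Summing (3) proves the second claim. ∎

### A.3 Proof of Theorem 1

Clipping predictions to $[-1,1]$ preserves invariance and increases neither the hinge nor the squared loss. So assume they are clipped.

In game $i\pm$ we have $\pm\mathbf e_i\in\mathcal W$, and the hinge loss equals $1-y\hat y$ on $[-1,1]$. With $(0,q_1)$ the initial state and $m_1$ its mode, this gives
$$\mathcal R\ge\Phi_1^{i\pm}(0,q_1)\ge\phi_1^{i\pm}(m_1).$$
Apply lemmas 1 and 2 with $M=2^b3^d$, and let $\gamma\to0$. Since $48e<131$, we get $\mathcal R\ge\kappa T$.

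For nonnegative comparators, redefine game $i-$ to have comparator $0$ and no restriction on the features. In the proof of lemma 1 take $c_j=\rho_j^{j+}$. Then $x_i^{i+}=\xi_i$, and (1) holds with $\lambda_i=0$. Nothing else changes.

For the squared loss, compare with $\pm\kappa\mathbf e_i$. If $|x_i|\le1$ and $y=\pm1$, then

$$(\hat y-y)^2-(\pm\kappa x_i-y)^2\ge2\kappa\,y\,(\pm x_i-\hat y/\kappa)-\kappa^2.$$

The learner which outputs $\hat y/\kappa$ is invariant, has bounded predictions, and has the same state. Applying the lemmas to it gives $\mathcal R\ge2\kappa\cdot\kappa T-\kappa^2T=\kappa^2T$. ∎

### A.4 Proof of Theorem 2

Store $1/s_i$ in $w_i$, with $w_i=0$ while $s_i=0$, and store $\theta$ in $q$. The prediction and the update of $\theta$ see the features only through $x_i/s_i$, so the algorithm is invariant.

**The state is small.** Write $\delta_t=\theta_{t+1}-\theta_t$ and $K_t=\frac1d\sum_i\cosh(\theta_{ti}/k)$. Then $\|\delta_t\|_\infty\le3$ and $\|v_t\|_1\le K_t\le1+\|v_t\|_1$. Taylor's theorem and $\frac92e^{3/k}\le6$ give

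$$K_{t+1}\le K_t+\frac{v_t^\top\delta_t}k+\frac{6K_t}{k^2}.\tag{6}$$

If $\|v_t\|_1>1$, then $v_t^\top\delta_t\le-\|v_t\|_1$ and $K_t\le2\|v_t\|_1$. As $k\ge12$, (6) gives $K_{t+1}\le K_t$. Otherwise $K_t\le2$ and $\|\delta_t\|_\infty\le1$, so $K_{t+1}\le2e^{1/k}<3$.

Since $K_1=1$, we always have $K_t\le3$. Hence $\|\theta_t\|_\infty\le k\ln6d$, and by Jensen's inequality $\|\theta_t\|_1\le2kd$.

The vector $n\theta_t$ is integral. The unit cubes centered at its possible values have disjoint interiors and lie in an $\ell_1$ ball of radius $d(2nk+\frac12)$. Their number is at most

$$\frac{(d(4nk+1))^d}{d!}\le(e(4nk+1))^d\le(12nk)^d.$$

**Regret for the rounded gradients.** Fix $u\in\mathcal W$ and put $v^*_{ti}=u_is_{ti}$, with $v_0^*=0$. Scales never decrease, so
$$\sum_t\|v_t^*-v_{t-1}^*\|_1=\|v^*_T\|_1\le1.$$
By convexity, the regret against $u$ is at most $\sum_tg_t^\top(v_t-v_t^*)$.

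When $\|v_t\|_1>1$ we have $\operatorname{sign}(\theta_t)^\top(v_t-v_t^*)\ge0$. In every round, therefore,
$$\tilde g_t^\top(v_t-v_t^*)\le-\delta_t^\top(v_t-v_t^*).$$

Summing (6) and using $K_{T+1}\ge K_1$ gives $-\sum_t\delta_t^\top v_t\le18T/k$. Summation by parts gives

$$\sum_t\delta_t^\top v_t^*=\theta_{T+1}^\top v_T^*-\sum_t\theta_t^\top(v_t^*-v_{t-1}^*)\le2k\ln6d.$$

**Rounding errors.** It remains to bound $\sum_t\varepsilon_t^\top(v_t-v_t^*)$, where $\varepsilon_t=g_t-\tilde g_t$. In the deterministic version $\|\varepsilon_t\|_\infty\le1/(2k)$ and $\|v_t-v_t^*\|_1\le4$, so the sum is at most $2T/k$.

In the randomized version $\mathbb E[\varepsilon_t^\top v_t]=0$. Put $Z_{ti}=\sum_{\tau\le t}s_{\tau i}\varepsilon_{\tau i}/s_{ti}$. For all $u\in\mathcal W$ at once,
$$-\sum_t\varepsilon_t^\top v_t^*\le\max_i|Z_{Ti}|.$$

We have $Z_{ti}=\alpha Z_{t-1,i}+\varepsilon_{ti}$, where $\alpha\in[0,1]$ is determined before the rounding. Conditionally, $\varepsilon_{ti}$ has mean zero and lies in an interval of length 1. Hoeffding's lemma and induction give $\mathbb E\cosh(\beta Z_{Ti})\le e^{\beta^2T/8}$. Taking $\beta=1/k$,

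$$\mathbb E\max_i|Z_{Ti}|\le\frac1\beta\ln\big(2de^{\beta^2T/8}\big)=k\ln2d+\frac T{8k}.$$

In both versions the total is at most $20T/k+3k\ln6d$. ∎

### A.5 Proof of Corollary 1

For the upper bound, let $k_b=\sqrt{2^{b/d}/12}$ in the deterministic case and $k_b=2^{b/d}/12$ in the randomized case. Put
$$k=\big\lfloor\min\{k_b,\sqrt{T/\ln6d}\}\big\rfloor.$$
If $k\ge12$, theorem 2 uses at most $b$ bits and gives regret $O(T/k_b+\sqrt{T\ln2d})$. Always predicting zero has regret at most $T$. This supplies the cap, and covers the case $k<12$, where the claimed rate is $\Omega(T)$.

For the lower bound, theorem 1 supplies the term involving $b$. The other term is the standard one. Take $J=\min\{T,1+\lfloor\log_2d\rfloor\}$ blocks of $\lfloor T/J\rfloor$ rounds, with $x_t=0$ in any remaining rounds. Let each feature be constantly $1$ or $-1$ on each block. As $2^{J-1}\le d$, we can arrange that every pattern of $J$ signs is a feature or its negation.

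With independent fair labels, the learner's expected loss is at least $T$. The best comparator's loss is at most $T$ minus the sum, over blocks, of the absolute label totals. A sum of $N$ fair signs has mean absolute value at least $\sqrt{N/2}$, by Khintchine's inequality. The expected regret is thus at least $J\sqrt{\lfloor T/J\rfloor/2}\ge\sqrt{JT}/2$. ∎

### A.6 Proof of Theorem 3

Clip the predictions as before. If $w_j=x_j=0$, rescaling feature $j$ does not change the learner's input. The finitely supported law of $w_j'$ is then invariant under every dilation, so $w_j'=0$. On the allowed sequences only $w_1$ can be nonzero, and we have a learner with $d=1$.

Play $x_1=\mathbf e_1$ with a fair label. This contributes zero expected regret against either of $\pm\mathbf e_1$. From round 2 on, every strategy in the games $1+$ and $1-$ is allowed, so
$$\mathcal R\ge\max_\pm\mathbb E\,\phi_2^{1\pm}(m_2).$$
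Apply lemmas 1 and 2 with $d=1$, $t_0=2$ and $M=3\cdot2^b$, and let $\gamma\to0$. ∎

### A.7 Proof of Theorem 4

Step 2.(a) commutes with rescaling. The prediction and the factors in the other steps depend only on the products $w_ix_i$ and the label. So the algorithm is invariant.

Discard features which are always zero, and put $u_i'=u_i+1/(dTs_{Ti})$. The total losses of $u$ and $u'$ differ by at most 1. Also $\sum_iu'_i|x_{ti}|\le2$ in every round.

Let $\psi(r)=r-1-\ln r\ge0$, and let $P=\sum_i\psi(u_i'/w_i)$, summed over the features seen so far. We follow $P$ through each step.

In step 2.(a), a new feature enters with $u_i'/w_i\in[1/(dT\Delta_i),\,2]$. It adds at most $\ln(2dT\Delta_i)$ to $P$.

In step 2.(b), write $w(\nu)$ for the weights as a function of $\nu$. Then
$$\frac{dP}{d\nu}=\sum_i(u_i'-w_i(\nu))|x_i|.$$
This is nonpositive as long as $\sum_iw_i(\nu)|x_i|\ge2$, so the step does not increase $P$.

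In step 2.(d), the numbers $a_i=\eta\ell'w_ix_i$ satisfy $\sum_i|a_i|\le2\eta\le1/2$. Positive weights therefore stay positive. Using $-\ln(1+a)\le-a+a^2$ for $|a|\le1/2$, the change in $P$ is

$$\sum_i\big[\eta\ell'u_i'x_i-\ln(1+a_i)\big]\le-\eta\,\ell'\,(w-u')^\top x+4\eta^2.$$

Sum over the rounds and use $P\ge0$. By convexity, the regret against $u'$ is at most $4\eta T+\eta^{-1}\sum_i\ln(2dT\Delta_i)$. Passing from $u'$ to $u$ adds at most 1. ∎
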